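# A SHORT PROOF OF GOWDA'S LYAPUNOV THEOREM ON COPOSITIVE AND COMPLETELY POSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a closed convex cone that spans $\mathbb R^n$, and let $A$ have the **Z**-property on $\mathcal C$. A theorem of Gowda characterizes the positive stability of $A$ by strict Lyapunov inequalities in the copositive and completely positive cones of $\mathcal C$ and, if $\mathcal C$ is also pointed, by a strict linear inequality in $\mathcal C$. In this note, the whole theorem is derived from the separation of two convex sets and the maximization of a ratio of two quadratic forms. The proof needs no Perron–Frobenius theory, no invariance of $\mathcal C$ under $e^{-tA}$, and no information on the spectrum of the Lyapunov transformation. When $A$ or $-A$ maps $\mathcal C$ into itself, the same argument gives Gowda's theorem for the Stein transformation.

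**Key words.** Copositive cone, Completely positive cone, **Z**-transformation, Maximum principle, Lyapunov and Stein transformations.

**AMS subject classifications.** 15B48, 15A24, 34D20.

## 1. Introduction

Let $\mathcal C$ be a closed convex cone in $\mathbb R^n$, with dual $\mathcal C^*=\{y: y^Tx\ge 0\ \text{for all } x\in\mathcal C\}$. A real $n\times n$ matrix $A$ has the **Z**-*property* on $\mathcal C$, written $A\in\mathbf Z(\mathcal C)$, if

$$[\,x\in\mathcal C,\ y\in\mathcal C^*,\ y^Tx=0\,]\ \Rightarrow\ y^TAx\le 0. \tag{1.1}$$

These are the negatives of the cross-positive matrices of Schneider and Vidyasagar [12]. In the space $\mathcal S^n$ of real symmetric matrices, the *copositive cone* and the *completely positive cone* of $\mathcal C$ are

$$\mathcal E:=\{X: x^TXx\ge0\ \text{for all } x\in\mathcal C\},\qquad \mathcal K:=\{\text{finite sums of matrices } xx^T \text{ with } x\in\mathcal C\}.$$

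The Lyapunov and Stein transformations on $\mathcal S^n$ are

$$L_A(X):=AX+XA^T,\qquad S_A(X):=X-AXA^T.$$

Call $A$ *positive stable* if its eigenvalues have positive real parts. By Lyapunov's theorem, this happens exactly when $X$ and $L_A(X)$ are positive definite for some $X$, see [4]. Moldovan and Gowda [10] found a copositive analogue for **Z**-matrices, and Bundfuss and Dür [2] asked about copositive Lyapunov functions on polyhedral cones. Gowda [8, Theorem 3.8] then proved a common generalization of the two theorems. Its central assertion is that, when $\mathcal C-\mathcal C=\mathbb R^n$ and $A\in\mathbf Z(\mathcal C)$,

$$A \text{ is positive stable}\ \Leftrightarrow\ L_A(\mathcal K^\circ)\cap\mathcal K^\circ\neq\emptyset\ \Leftrightarrow\ L_{A^T}(\mathcal E^\circ)\cap\mathcal E^\circ\ne\emptyset,$$

where $^\circ$ denotes the interior. If $\mathcal C$ is also pointed, these conditions are equivalent to $A(\mathcal C^\circ)\cap\mathcal C^\circ\neq\emptyset$.

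The proof in [8] combines four results:

1. The cones $\mathcal K$ and $\mathcal E$ are closed, proper, and dual to each other.
2. The transformation $L_A$ has the **Z**-property on $\mathcal K$.
3. The eigenvalues of $L_A$ are the sums of two eigenvalues of $A$ [14].
4. A **Z**-transformation on a proper cone is positive stable if and only if it maps some interior point to an interior point [9].

The last result, which is quoted in [8], carries most of the difficulty. Related arguments for proper cones rest on two theorems of [12]: the existence of a Perron–Frobenius eigenvector in $\mathcal C$, and the inclusion $e^{-tA}(\mathcal C)\subseteq\mathcal C$ for $t\geq 0$. The eigenvector gives one of the implications in [8, Remark 6.4]. The inclusion is the basis of De Leenheer's treatment of linear Lyapunov functions [5, Theorem 2]. Vladu [15, Theorem 1] uses both for a Sylvester inequality. For **Z**-transformations on cones that are not proper, see Orlitzky [11].

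Our aim is to show that Gowda's theorem can be proved without this theory. Of the four results above, we keep only the fact that $\mathcal K$ spans $\mathcal S^n$ and the rank-one calculation behind Item 2, and we prove both. Items 3 and 4, the closedness of $\mathcal K$, and the two theorems of [12] are neither quoted nor reproved as intermediate steps.

The saving comes from two observations. First, stability implies the copositive condition, and the completely positive condition implies stability, for every matrix $A$. So it suffices to pass from the copositive condition to the completely positive one, and this step involves neither eigenvalues nor trajectories. Second, the condition on $A(\mathcal C^\circ)$ is handled by applying the same reasoning to matrices of rank one.

Section 2 collects some elementary facts on cones. The theorem is stated in full and proved in Section 3, and its discrete version in Section 4.

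## 2. Preliminaries

From now on, $\mathcal C$ is a closed convex cone in $\mathbb R^n$ with $\mathcal C-\mathcal C=\mathbb R^n$. It is *pointed* (and then called *proper*) if $\mathcal C\cap-\mathcal C=\{0\}$. A matrix $X\in\mathcal S^n$ is *strictly copositive* on $\mathcal C$ if $x^TXx>0$ for all nonzero $x\in\mathcal C$. We give $\mathcal S^n$ the inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$, so that

$$\langle Y,xx^T\rangle=x^TYx,\qquad \langle Y,L_A(xx^T)\rangle=x^TL_{A^T}(Y)x=2(Yx)^TAx. \tag{2.1}$$

Besides the Jordan form, we take for granted three textbook facts of finite dimensional convexity:

- Two disjoint nonempty convex sets can be weakly separated by a hyperplane.
- A convex cone that spans the space has nonempty interior, and this interior is dense in the cone.
- $\mathcal C^{**}=\mathcal C$.

**Proposition 2.1.**

(i) *$\mathcal E^\circ$ is the set of matrices that are strictly copositive on $\mathcal C$.*

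(ii) *$\mathcal K$ spans $\mathcal S^n$, and every matrix in $\mathcal K^\circ$ is positive definite.*

*Proof.* (i) If $D\in\mathcal E^\circ$, then $D-\varepsilon I\in\mathcal E$ for some $\varepsilon>0$, so $D$ is strictly copositive. Conversely, strict copositivity survives small perturbations, because the unit vectors of $\mathcal C$ form a compact set.

(ii) For $u,v\in\mathcal C$, the span of $\mathcal K$ contains $(u+v)(u+v)^T-uu^T-vv^T=uv^T+vu^T$. These matrices span $\mathcal S^n$, since $\mathcal C$ spans $\mathbb R^n$. If $D\in\mathcal K^\circ$, then for some $\varepsilon>0$ the matrix $D-\varepsilon I$ lies in $\mathcal K$, and hence is positive semidefinite. ∎

We use separation in the following familiar form, cf. [1], [3].

**Proposition 2.2.** *Let $K$ be a convex cone, not necessarily closed, that contains $0$ and spans a finite dimensional real inner product space $H$. If $L$ is linear on $H$ and $L(K^\circ)\cap K^\circ=\emptyset$, then there is a nonzero $y\in H$ such that*

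$$\langle y,x\rangle\le 0\le\langle y,L(x)\rangle\quad\text{for all }x\in K.$$

*Proof.* Separating $K^\circ$ from $L(K^\circ)$ gives $y\ne0$ with $\langle y,x\rangle\le\langle y,L(x')\rangle$ for all $x,x'\in K^\circ$. By density, this holds for all $x,x'\in K$. Put $x'=0$ to get the first inequality and $x=0$ to get the second. ∎

## 3. A maximum principle and Lyapunov transformations

The inequality (1.1) is applied only in the following lemma, and there to a single pair of vectors.

**Lemma 3.1.** *Let $A\in\mathbf Z(\mathcal C)$, and suppose that $D\in\mathcal S^n$ and $L_{A^T}(D)$ are strictly copositive on $\mathcal C$. Then, for every $Y\in\mathcal S^n$,*

$$L_{A^T}(Y)\in\mathcal E\ \Rightarrow\ Y\in\mathcal E.$$

*Proof.* Suppose that $L_{A^T}(Y)\in\mathcal E$ but $Y\notin\mathcal E$. Then

$$t:=\max\left\{\frac{-x^TYx}{x^TDx}:\ x\in\mathcal C,\ \|x\|=1\right\}$$

is positive. Let the maximum be attained at $u$, and put $W:=Y+tD$. Then $W\in\mathcal E$ and $u^TWu=0$. For $x\in\mathcal C$ and $s>0$,

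$$0\le (u+sx)^TW(u+sx)=2s\,x^TWu+s^2\,x^TWx.$$

Dividing by $s$ and letting $s\downarrow0$ shows that $Wu\in\mathcal C^*$. So (1.1) applies to the orthogonal pair $u$, $Wu$, and gives

$$u^TL_{A^T}(W)u=2(Wu)^TAu\le0. \tag{3.1}$$

But $L_{A^T}(W)=L_{A^T}(Y)+tL_{A^T}(D)$ is strictly copositive on $\mathcal C$, a contradiction. ∎

We can now prove the theorem.

**Theorem 3.2** (Gowda [8, Theorem 3.8]). *Let $\mathcal C$ be a closed convex cone with $\mathcal C-\mathcal C=\mathbb R^n$, and let $A\in\mathbb R^{n\times n}$. Consider the statements:*

(a) *$A$ is positive stable.*

(b) *Every solution of $\dot x+Ax=0$ with $x(0)\in\mathcal C$ tends to $0$ as $t\to\infty$.*

(c) *$AD+DA^T\in\mathcal K^\circ$ for some $D\in\mathcal K^\circ$.*

(d) *$A^TD+DA\in\mathcal E^\circ$ for some $D\in\mathcal E^\circ$.*

(e) *$Ad\in\mathcal C^\circ$ for some $d\in\mathcal C^\circ$.*

*Then (a) and (b) are equivalent. If $A\in\mathbf Z(\mathcal C)$, then (a)–(d) are equivalent. If, moreover, $\mathcal C$ is pointed, then (a)–(e) are equivalent.*

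*Proof.* (a) ⇔ (b). Since $\mathcal C$ spans $\mathbb R^n$, (b) says that $e^{-tA}\to0$. By the Jordan form, this is equivalent to (a).

For the rest of the proof, let $A\in\mathbf Z(\mathcal C)$.

(b) ⇒ (d). The positive definite matrices $M(t):=e^{-tA^T}e^{-tA}$ satisfy $M'=-L_{A^T}(M)$ and tend to $0$. For large $\tau$, both $D:=\int_0^\tau M(t)\,dt$ and $L_{A^T}(D)=I-M(\tau)$ are therefore positive definite, and so lie in $\mathcal E^\circ$.

(d) ⇒ (c). Suppose (c) fails. Proposition 2.2 for $L_A$ and $\mathcal K$, together with (2.1), gives a nonzero $Y\in\mathcal S^n$ with

$$x^TYx\le0\le x^TL_{A^T}(Y)x\quad\text{for all }x\in\mathcal C.$$

By Lemma 3.1, the second inequality forces $Y\in\mathcal E$, so the first is an equality. Thus $Y$ is orthogonal to $\mathcal K$. As $\mathcal K$ spans $\mathcal S^n$, we get $Y=0$, a contradiction.

(c) ⇒ (a). Here $D$ and $AD+DA^T$ are positive definite. If $A^Tz=\lambda z$ with $0\ne z\in\mathbb C^n$, then

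$$0<z^*(AD+DA^T)z=2(\operatorname{Re}\lambda)\,z^*Dz,$$

so $\operatorname{Re}\lambda>0$. This proves the equivalence of (a)–(d).

(d) ⇒ (e). Suppose (e) fails. Proposition 2.2 for $A$ and $\mathcal C$ gives $y\neq0$ with $y^Tx\le0\le y^TAx$ on $\mathcal C$. For $Y:=-yy^T$ and $x\in\mathcal C$, we have

$$x^TL_{A^T}(Y)x=-2(y^Tx)(y^TAx)\ge0.$$

By Lemma 3.1, $-yy^T\in\mathcal E$. Hence $y$ is orthogonal to $\mathcal C$, and $y=0$, a contradiction.

(e) ⇒ (a), for pointed $\mathcal C$. Since $\mathcal C^{**}=\mathcal C$, we have $A^T\in\mathbf Z(\mathcal C^*)$. Also $(\mathcal C^*)^\perp=\mathcal C\cap-\mathcal C=\{0\}$, so $\mathcal C^*$ spans $\mathbb R^n$. A nonzero $x\in\mathcal C^*$ has positive inner product with every interior point of $\mathcal C$, and so

$$x^T(dd^T)x=(x^Td)^2>0,\qquad x^TL_A(dd^T)x=2(x^Td)(x^TAd)>0.$$

Thus $dd^T$ satisfies (d) for the matrix $A^T$ and the cone $\mathcal C^*$. By the equivalence already proved, $A^T$ is positive stable, and hence so is $A$. ∎

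The lemma also gives the statement on Lyapunov equations in [8, Remark 3.9(ii)].

**Corollary 3.3.** *Let $\mathcal C-\mathcal C=\mathbb R^n$, and let $A\in\mathbf Z(\mathcal C)$ be positive stable. If $Q\in\mathcal S^n$ is strictly copositive on $\mathcal C$, then $A^TX+XA=Q$ has exactly one solution $X\in\mathcal S^n$, and this solution is strictly copositive on $\mathcal C$.*

*Proof.* As (d) holds, Lemma 3.1 applies. If $L_{A^T}(Y)=0$, then both $Y$ and $-Y$ lie in $\mathcal E$, so $Y$ is orthogonal to $\mathcal K$ and $Y=0$. Thus $L_{A^T}$ is invertible. By the lemma, its inverse maps $\mathcal E$ into $\mathcal E$. Being an open map, the inverse sends $\mathcal E^\circ$ into $\mathcal E^\circ$. ∎

**Remark 3.4.** The individual devices above are known; our contribution is the way they are combined.

(i) Adding a multiple of a strict supersolution until the boundary of the cone is reached is the classical way to prove inverse positivity, see Schröder [13] and Elsner [6]. It is also the idea of the generalized maximum principle for elliptic operators, see [7].

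(ii) The passage from $u^TWu=0$ to (3.1) is Gowda's calculation, from Proposition 2.1 and the proof of Theorem 3.3 in [8]. We claim no simplification of that step. The extremal problem defining $t$ appears, with $D=I$ and for another purpose, in [8, Proposition 6.1].

(iii) Theorems of the alternative were applied to Lyapunov inequalities by Berman and Ben-Israel [1] and by Cain, Hershkowitz, and Schneider [3].

(iv) The proofs of (b) ⇒ (d) and (c) ⇒ (a) are the two standard halves of Lyapunov's theorem, see [4].

## 4. Stein transformations

A matrix is *Schur stable* if its eigenvalues have modulus less than one. The argument of Section 3 carries over to discrete systems, where the analogue of (3.1) is immediate.

**Theorem 4.1** (Gowda [8, Theorem 5.3]). *Let $\mathcal C$ be a closed convex cone with $\mathcal C-\mathcal C=\mathbb R^n$, and let $A\in\mathbb R^{n\times n}$. Consider the statements:*

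(a) *$A$ is Schur stable.*

(b) *$A^kx\to0$ as $k\to\infty$, for every $x\in\mathcal C$.*

(c) *$S_A(D)\in\mathcal K^\circ$ for some $D\in\mathcal K^\circ$.*

(d) *$S_{A^T}(D)\in\mathcal E^\circ$ for some $D\in\mathcal E^\circ$.*

*Then (a) and (b) are equivalent. If $A$ or $-A$ maps $\mathcal C$ into itself, then (a)–(d) are equivalent.*

*Proof.* Both (a) and (b) say that $A^k\to0$. Assume now that $A$ or $-A$ maps $\mathcal C$ into itself.

(b) ⇒ (d). For large $N$, both $D:=\sum_{k=0}^{N-1}(A^k)^TA^k$ and $S_{A^T}(D)=I-(A^N)^TA^N$ are positive definite.

(d) ⇒ (c). If $W\in\mathcal E$, $u\in\mathcal C$, and $u^TWu=0$, then

$$u^TS_{A^T}(W)u=-(Au)^TW(Au)\le0.$$

With this in place of (3.1), the proof of Lemma 3.1 shows that $S_{A^T}(Y)\in\mathcal E$ implies $Y\in\mathcal E$. If (c) fails, Proposition 2.2 for $S_A$ and $\mathcal K$ gives a nonzero $Y\in\mathcal S^n$ with

$$x^TYx\le0\le\langle Y,S_A(xx^T)\rangle=x^TS_{A^T}(Y)x\quad\text{for all }x\in\mathcal C.$$

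Then $Y\in\mathcal E$, so $Y$ is orthogonal to $\mathcal K$ and $Y=0$, a contradiction.

(c) ⇒ (a). Both $D$ and $S_A(D)$ are positive definite. If $A^Tz=\lambda z$ with $0\ne z\in\mathbb C^n$, then $0<z^*S_A(D)z=(1-|\lambda|^2)\,z^*Dz$, so $|\lambda|<1$. ∎

**A concluding remark.** In Theorem 3.2, pointedness was used only for (e) ⇒ (a). It cannot be omitted there: for $\mathcal C=\mathbb R^n$, the zero matrix belongs to $\mathbf Z(\mathcal C)$ and satisfies (e).
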